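# On a staircase law for the magnification factor in a model of corrective saccades

Claude

*Autonomous unpublished manuscript*

The inverse-square law of cortical magnification has been explained as the layout that brings a target to the area centralis (AC) in the fewest saccades. That explanation compares power laws only with each other. Here we optimize over all sampling densities and all shapes of the saccadic error. We assume that targets appear uniformly in the visual field, and that the probability density of a saccade's landing point never exceeds the sampling density at the target. We find the exact minimum of the mean number of saccades for every pixel budget above the logarithm of the field-to-AC area ratio. It is attained by a staircase: concentric zones of uniform resolution, with radii in geometric progression except for one narrower zone. In large fields the inverse-square law needs more pixels for the same performance, by a factor that grows without bound with precision. For Gaussian errors in an unbounded field we find a transition. Weak sinusoidal ripples in log-eccentricity make the inverse-square law worse when the relative error is between 1/5 and 1, while some such ripple improves it when the error is at most 1/6. Human precision lies at this transition.

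---

The areal magnification factor, like the density of retinal ganglion cells, falls with eccentricity $E$ approximately as

$$M\propto E^{-2\alpha},\qquad \alpha\approx1. \tag{1}$$

The value $\alpha=1$ gives the logarithmic map of the visual field (Schwartz, 1977). Koulakov (2010) derived it from eye movements. In his model a saccade misses by about one local sampling distance, corrective saccades follow until the target is in AC, and the optic nerve limits the total number of samples, or pixels. He minimized the number of saccades over $\alpha$ and found that the best exponent tends to 1 as AC shrinks.

The form of Eq. (1) is an assumption of that calculation. Would the same pressure produce a power law if the density were free? There is a reason to doubt it. The retina decides where the target will be after the first saccade, so it can gather targets at a few eccentricities and spend its pixels there.

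To pose the question we treat the landing point as random, as in Figure 1 of Koulakov (2010). Take the area of AC as the unit of area. Let the visual field have area $A>1$, and put $L=\ln A$. For concentric discs of radii $r$ and $R$ we have $A=(R/r)^2$. Let $Z_j$ be the position of the target on the retina after $j$ saccades, with $Z_0$ uniform over the field.

A retina is a measurable sampling density $\nu(z)\ge1/A$, defined outside AC. Its number of pixels is

$$N=\int_{\text{outside AC}}\nu(z)\,dz. \tag{2}$$

We assume that the target stays in the field and that a saccade cannot place it more sharply than one pixel. That is, until AC is reached, the conditional probability density of the next position satisfies

$$p(z\mid Z_0,\dots,Z_j)\le\nu(Z_j)\quad\text{for all }z. \tag{3}$$

An error uniform in a disc of radius $\Delta$ corresponds to $\nu=1/\pi\Delta^2$, so our $N$ is Koulakov's count divided by $\pi$. Condition (3) also admits biased, elongated and history-dependent errors. It does not admit precision accumulated over several fixations. We wish to minimize $n$, the mean number of saccades made before the target is in AC.

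Consider the following retina. Given $1<q\le A$, write $A=q^kq'$ with $k$ an integer and $1\le q'<q$. Surround AC by $k$ zones, each of which multiplies the enclosed area by $q$, and by one zone which multiplies it by $q'$. The order is immaterial. Make the density uniform in each zone, with one pixel as large as the whole region that the zone surrounds, and let each saccade scatter the target uniformly over that region. We call this retina a *staircase*. Its number of pixels and its mean number of saccades are

$$N=k(q-1)+(q'-1), \tag{4}$$

$$n^*=k\Big(1-\frac1q\Big)+\Big(1-\frac1{q'}\Big). \tag{5}$$

Our main result is that nothing does better. All proofs are in Methods.

**Theorem 1.** *Let $L<N\le A-1$. Then Eq. (4) determines $q$ uniquely. For a uniformly distributed target, every retina with $N$ pixels and every rule for saccades obeying (3) have $n\ge n^*$, and the staircase attains equality. No pure power law with $\alpha\ne0$ attains equality. If $N=k(A^{1/k}-1)$ for an integer $k$, the staircase is the only optimal density, up to area-preserving rearrangement.*

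With $N\ge A-1$ a single saccade suffices. We do not treat $N\le L$, the regime in which an inverse-square retina has errors as large as the eccentricity.

The theorem assumes no symmetry or monotonicity of $\nu$, and its proof uses only areas. It therefore covers visual streaks and spherical fields as well. For the budgets $N=k(A^{1/k}-1)$ all zones hold equally many pixels, and the density falls by the factor $q$ each time $E^2$ grows by $q$. Thus the exponent $\alpha=1$ survives from zone to zone, while within a zone the exponent is 0.

How much is lost by smoothing the steps? Let $\rho=N/L>1$ be the number of pixels per unit of log-area, and call $v=L/n$ the speed. Theorem 1 and its proof give, for every retina,

$$v\le v^*(\rho)=\frac{\lambda}{1-e^{-\lambda}},\qquad\text{where }\ \frac{e^\lambda-1}{\lambda}=\rho . \tag{6}$$

Staircases reach this speed as $L\to\infty$ at fixed $\rho$. In the same limit the inverse-square law, with the most favorable shape of errors, reaches a speed $v_{\rm sq}$. The two compare as

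$$v_{\rm sq}=\ln\rho+1,\qquad v^*=\ln\rho+\ln\ln\rho+o(1)\quad(\rho\to\infty). \tag{7}$$

To attain a large speed $v$, the inverse-square law thus needs asymptotically $v/e$ times as many pixels as the staircase. For human parameters the gain is moderate: the mean number of saccades falls from 2.45 to 2.08 at an equal number of pixels.

The staircase exploits the sharp edge of the landing region. Do rings still pay if the errors are Gaussian? To remove boundary effects, consider the whole plane, with $Z_{j+1}$ a centered isotropic Gaussian of root-mean-square length $\Delta(|Z_j|)$. Its peak density is again $\nu=1/\pi\Delta^2$. The speed is now the almost sure limit of $-j^{-1}\ln|Z_j|^2$, and $\rho$ is the mean number of pixels per unit of log-area. We perturb the inverse-square law $\Delta=CE$ by a ripple that leaves $\rho=C^{-2}$ unchanged:

$$\frac1{\Delta(E)^2}=\frac{1+\varepsilon\cos(2\omega\ln E)}{C^2E^2},\qquad\omega>0. \tag{8}$$

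**Theorem 2.** *In this Gaussian model, for fixed $C$ and $\omega$, the speed of the retina (8) is*

$$v=\ln\rho+\gamma+\frac{\varepsilon^2}{4}\,(Q-1)+O(\varepsilon^3),\qquad Q=-\frac{2\omega\,\operatorname{Im}\varphi}{|1-\varphi|^2},\qquad \varphi=\rho^{\,i\omega}\,\Gamma(1-i\omega), \tag{9}$$

*where $\gamma$ is Euler's constant. If $1/5\le C\le1$, then $Q<1$ for every $\omega>0$. If $0<C\le1/6$, then $Q>1$ for some $\omega>0$. As $\rho\to\infty$, suitable retinas made of uniform zones attain*

$$v\ge\ln\rho+\ln\ln\rho-\ln\ln\ln\rho-1-o(1). \tag{10}$$

Gaussian scatter therefore protects the logarithmic map against weak ripples when saccades are coarse. When they are precise, the protection is lost, and rings recover the gain in Eq. (7) to leading order. We have not proved that the logarithmic map is a global optimum in the protected range.

From the data of Deubel (1985), Koulakov (2010) estimates a mean human error of 17% of eccentricity and adopts a precision of 20%. For a Gaussian, a mean error of 17% corresponds to $C\approx0.19$, which lies between the two ranges in Theorem 2. This may be a coincidence, since the theorem concerns long sequences of saccades and a human makes only two or three.

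Sensors made of nested uniform zones are familiar in machine vision (Bandera and Scott, 1989; Mnih et al., 2014; Luzio et al., 2026), and foveated lattices also arise by training (Cheung et al., 2017). Geometric ratios of scales have been derived for grid cells, with discrete modules assumed in advance (Wei et al., 2015). The closest mathematical work we know concerns quantized feedback. Elia and Mitter (2001) showed that the coarsest quadratically stabilizing quantizer is logarithmic. Fagnani and Zampieri (2005) studied the trade-off between the number of quantizer levels, the contraction and the mean entrance time, and obtained bounds on its order of growth. Their dynamics is deterministic, so their results and ours do not imply each other. To our knowledge the exact optimum (5), in which the zones emerge from the optimization, and the transition in Theorem 2 are new.

In conclusion, minimizing the number of saccades under condition (3) gives the inverse-square law on a coarse scale, but does not select a smooth map. Smoothness requires a further ingredient. Gaussian scatter supplies one against weak ripples, and it ceases to do so close to human precision.

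**Methods**

*Reduction to one dimension*

Let $f(a)$, $1\le a<A$, be the non-increasing, right-continuous rearrangement of $\min(\nu,1)$ outside AC. Then $1/A\le f\le1$ and $N_f:=\int_1^Af\le N$.

Define functions $t_m$ on $[0,A)$, all vanishing on $[0,1)$, by $t_0=0$ and

$$W_m(D)=\frac1D\int_0^Dt_m,\qquad t_{m+1}(a)=1+W_m\big(1/f(a)\big)\quad(a\ge1).$$

By induction $t_m$ and $W_m$ are non-decreasing functions, and $t_m\le t_{m+1}$. Also $t_m\le A$, because $W_m\le(1-1/A)\sup t_m$.

On the visual field put $T_0=0$. Let $T_{m+1}$ vanish on AC and equal $1+W_m(1/\min(\nu,1))$ elsewhere. Then $t_m$ is the increasing rearrangement of $T_m$.

Among probability densities $p\le u$, the integral $\int pT_m$ is least when $p=u$ on a set of area $1/u$ where $T_m$ is smallest. This is the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Hence $\int pT_m\ge W_m(1/\min(u,1))$. By (3) and induction on $m$, the remaining number of saccades, truncated at $m$, has conditional mean at least $T_m(Z_j)$ at every stage $j$ of the search. Averaging over $Z_0$ gives $n\ge W_m(A)$.

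Letting $m\to\infty$, we obtain a bounded non-decreasing function $t$ with

$$W(D)=\frac1D\int_0^Dt,\qquad t(a)=1+W\big(1/f(a)\big)\quad(a\ge1),\qquad n\ge W(A). \tag{M1}$$

The function $W$ is Lipschitz on $[1,A]$, and $W(1)=0$. For concentric discs, a radially non-increasing $\nu$, and errors uniform in centered discs of area $1/\nu$, each step above is an equality. Discs are then the best shape of error.

We need two consequences of (M1). First, since $t$ is non-decreasing, $DW(D)\ge aW(a)+(D-a)t(a)$ for all $a$ and $D$. Take $D=1/f(a)$, so that $W(D)=t(a)-1$. For almost every $a$ this gives

$$aW'(a)=t(a)-W(a)\ge\frac1{af(a)}\ge2-af(a). \tag{M2}$$

In particular, $W$ is strictly increasing.

Second, $\Phi(u)=W(1/u)$ is convex on $[1/A,1]$. Indeed, the convex function $\int_0^Dt$ is a supremum of affine functions $c_1D+c_2$, so $\Phi$ is the supremum of the functions $c_1+c_2u$.

Call an interval $(c,d)$ a *balanced zone* if the mean of $f$ over it is $1/c$. Such a zone holds exactly $d/c-1$ pixels. By Jensen's inequality,

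$$dW(d)-cW(c)=\int_c^d\big(1+\Phi(f(a))\big)\,da\ge(d-c)\big(1+W(c)\big),$$

that is,

$$W(d)-W(c)\ge1-c/d. \tag{M3}$$

*Dividing the retina into balanced zones*

Let $U=\{a\in(1,A):af(a)>1\}$. We claim that $U$ is a disjoint union of balanced zones, apart from countably many points. Put

$$B(c,d)=\frac c{d-c}\int_c^df .$$

This function is continuous for $c<d$, and it equals 1 exactly for balanced zones.

If $a\in U$, right-continuity gives $a'<a<a''$ with $a'f(a'')>1$. Then $(a',a'')\subset U$, and every subinterval of $(a',a'')$ has $B>1$. So $U$ is open, and balanced zones cannot shrink to a point of $U$.

Let $(g,g')$ be a component of $U$. Either $g=1$, or $g$ is a point of $(1,A)$ outside $U$. In both cases $f(g)\le1/g$, so $B(g,d)\le1$ for all $d>g$.

If $d\in(g,g')$, then $B(c,d)>1$ for $c$ close to $d$. By continuity there is a balanced zone $(c,d)$ with $c\ge g$. If $c>g$, repeat with $c$ in place of $d$. The endpoints either reach $g$ or converge to a point outside $U$, which must be $g$. Thus $(g,d)$ is tiled by balanced zones for every $d\in(g,g')$.

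It remains to reach the outer end. Suppose that $B(c,g')\ge1$ for some $c\in(g,g')$. Then there is a balanced zone $(c_0,g')$ with $g\le c_0\le c$, and we tile $(g,c_0)$ as above. Otherwise $B(c,g')<1$ for every $c\in(g,g')$, and each such $c$ is the left end of a balanced zone $(c,d)$ with $d<g'$. Starting from any point and repeating, we obtain zones whose endpoints converge to $g'$. We tile the interval below the starting point as before. This proves the claim.

Let $\ell_1,\ell_2,\dots$ be the widths $\ln(d/c)$ of all the zones. On the rest of the retina, $V=(1,A)\setminus U$, put

$$\ell_0=\int_V\frac{da}a,\qquad\delta=\int_V\big(1-af(a)\big)\frac{da}a\ge0 .$$

Integrating (M2) over $V$ and summing (M3) over the zones, we find

$$L=\ell_0+\sum_{j\ge1}\ell_j,\qquad N_f+\delta=\ell_0+\sum_{j\ge1}(e^{\ell_j}-1),\qquad n-\delta\ge\ell_0+\sum_{j\ge1}(1-e^{-\ell_j}).$$

Let $\kappa(s)$ be the number of zones of width greater than $s$. Let $\mu$ be the measure $\kappa(s)\,ds$ on $[0,\infty)$, plus an atom of mass $\ell_0$ at 0. The three relations become

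$$\int d\mu=L,\qquad\int e^s\,d\mu=N_f+\delta,\qquad\int e^{-s}\,d\mu\le n-\delta. \tag{M4}$$

*Finding the optimal widths*

We first verify the properties of the staircase. A zone between enclosed areas $c$ and $d$ holds $d/c-1$ pixels. When the target first enters the region of area $d$, it is uniform there. So the zone is visited with probability $1-c/d$, and never twice. This gives Eqs. (4) and (5).

Put $\ell=\ln q$ and $\ell'=\ln q'=L-k\ell$. The right side of Eq. (4) is continuous in $\ell$, and its derivative between changes of $k$ is $k(q-q')>0$. It tends to $L$ as $\ell\to0$ and equals $A-1$ at $\ell=L$. Hence $N$ determines $q$.

The staircase has its own measure $\mu^*=\kappa^*(s)\,ds$, where $\kappa^*$ equals $k+1$ on $[0,\ell')$, equals $k$ on $[\ell',\ell)$, and vanishes beyond. The integrals of $1$, $e^s$ and $e^{-s}$ against $\mu^*$ are $L$, $N$ and $n^*$.

We compare the two measures by counting sign changes, a standard device in moment problems (Karlin and Studden, 1966). Let $s_1$ be the infimum of those $s\in(0,\ell)$ with $\kappa(s)<\kappa^*(s)$, or $s_1=\ell$ if there are none. Since $\kappa$ is non-increasing and integer-valued, $\kappa\le k\le\kappa^*$ on $(s_1,\ell)$. On $(0,s_1)$ and $(\ell,\infty)$ we have $\kappa\ge\kappa^*$. The function

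$$H(s)=e^{-s}(e^s-e^{s_1})(e^s-e^\ell)=e^s-(e^{s_1}+e^\ell)+e^{s_1+\ell}e^{-s}$$

has the same pattern of signs, and $H(0)\ge0$. Therefore, by (M4),

$$0\le\int H\,d(\mu-\mu^*)\le e^{s_1+\ell}(n-n^*)-(N-N_f)-(e^{s_1+\ell}-1)\,\delta . \tag{M5}$$

Both subtracted terms are non-negative. Hence $n\ge n^*$.

*The case of equality*

Suppose $n=n^*$. Then (M5) forces $\delta=0$, $N_f=N$, and $\kappa=\kappa^*$ almost everywhere. Comparing total masses gives $\ell_0=0$. Thus $\nu\le1$ almost everywhere, the zones fill $(1,A)$ and have the widths of the staircase, and (M3) is an equality in each zone.

In the innermost zone $f\le1$ has mean 1, so $f=1$ there. Hence $\nu$ is constant on a set of positive area, which excludes pure power laws with $\alpha\ne0$.

Now let $N=k(A^{1/k}-1)$, so that every zone has ratio $q$. We show by induction that $f$ is constant in each zone. Suppose that $f=q/c$ on the zone $(c/q,c)$, but that $f$ is not constant on the next zone $(c,qc)$.

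Let $I$ be the open interval between the infimum and the supremum of $1/f$ on $(c,qc)$, and let $d=\sup I$. Since $f$ has mean $1/c$ there, $c\in I$. Equality in Jensen's inequality makes $\Phi$ affine between the extreme values of $f$. Equivalently, $\int_0^Dt$ is affine for $D\in I$, so $t$ is constant on $I$. By (M1) and the strict increase of $W$, the function $f$ is also constant on $I$. As $I$ meets the previous zone, $f=q/c$ on $(c,d)$.

It follows that $d<qc$. Also $f\ge1/d$ on $(d,qc)$, by the definition of $d$. Hence

$$\int_c^{qc}f\ge\frac{q(d-c)}c+\frac{qc-d}d=q\Big(\frac dc+\frac cd-1\Big)-1>q-1 .$$

This contradicts the balance of the zone, and completes the proof of Theorem 1.

*Speed in a large field*

To obtain Eq. (6), repeat the comparison (M5) with $\lambda$ in place of $\ell$ and with $\kappa^*=L/\lambda$ on $[0,\lambda)$. The pattern of signs is the same, because $\kappa$ is non-increasing. The three integrals of $\mu^*$ are now $L$, $N$ and $L(1-e^{-\lambda})/\lambda$, so $n\ge L/v^*$.

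Conversely, the staircase with $q=e^\lambda$ uses at most $\rho L$ pixels, since $(e^s-1)/s$ increases with $s$. Its mean number of saccades is at most $L/v^*+1$. The expansion of $v^*$ in Eq. (7) follows from $\lambda=\ln\rho+\ln\lambda+o(1)$.

For the inverse-square law take $f(a)=\min(1,e^\sigma/a)$, where $\sigma=\ln C^{-2}\in(0,L)$. The cap at 1 only removes useless pixels. With disc errors, the logarithm of the area enclosed by the target starts at $L-X_0$. The $j$th saccade lowers it by $\sigma+X_j$, and AC is reached when it becomes negative. Here the $X_j$ are independent exponential variables of mean 1. Consequently

$$N=e^\sigma(1+L-\sigma)-1,\qquad n=\sum_{j\ge0}P\big(X_0+\dots+X_j<L-j\sigma\big). \tag{M6}$$

As $L\to\infty$, we have $N/L\to e^\sigma$, and $L/n\to1+\sigma$ by the elementary renewal theorem. This gives $v_{\rm sq}$. At speed $v$ the two layouts need $\rho=e^{v-1}$ and $\rho=e^\lambda/v$ respectively. Since $v-\lambda\to0$ as $v\to\infty$, the ratio is asymptotic to $v/e$.

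*Gaussian errors: the effect of a ripple*

Put $x_j=-\ln|Z_j|^2$ and $\sigma=\ln\rho$. The squared length of a normalized planar Gaussian is exponential, so for the retina (8)

$$x_{j+1}=x_j+\sigma+\ln(1+\varepsilon\cos\omega x_j)+G_j .$$

The $G_j$ are independent, with $P(G<y)=\exp(-e^{-y})$. They have mean $\gamma$ and characteristic function $\Gamma(1-i\omega)$. We expand the speed to second order in $\varepsilon$. A related expansion for Lévy flights appears in Belik and Brockmann (2007).

The phase $\omega x_j$ modulo $2\pi$ is a Markov chain whose transition density is bounded below by a positive constant. It therefore has a unique stationary law and obeys the strong law of large numbers. Writing $\langle\cdot\rangle$ for the stationary mean,

$$v=\sigma+\gamma+\big\langle\ln(1+\varepsilon\cos\omega x)\big\rangle .$$

Let $c_m=\langle e^{im\omega x}\rangle$ and $\varphi_m=e^{im\omega\sigma}\Gamma(1-im\omega)$. Then $\varphi_1=\varphi$, and $|\varphi_m|<1$ for $m\ge1$. Stationarity gives

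$$c_m=\varphi_m\big\langle e^{im\omega x}(1+\varepsilon\cos\omega x)^{im\omega}\big\rangle .$$

Hence $c_1$ and $c_2$ are $O(\varepsilon)$, and then $c_1=\varphi\,(c_1+i\omega\varepsilon/2)+O(\varepsilon^2)$. Solving, we get $\operatorname{Re}c_1=\varepsilon Q/4+O(\varepsilon^2)$. Finally,

$$\big\langle\ln(1+\varepsilon\cos\omega x)\big\rangle=\varepsilon\operatorname{Re}c_1-\frac{\varepsilon^2}4(1+\operatorname{Re}c_2)+O(\varepsilon^3),$$

which proves Eq. (9).

*Gaussian errors: locating the transition*

Write $\varphi=be^{i\beta}$. The reflection and product formulas for $\Gamma$ give

$$b^{-2}=S=\frac{\sinh\pi\omega}{\pi\omega},\qquad\beta=(\sigma+\gamma)\omega-h(\omega),\qquad h(\omega)=\sum_{m\ge1}\Big(\frac\omega m-\arctan\frac\omega m\Big).$$

In these terms

$$Q=\frac{-2\omega\sin\beta}{b+1/b-2\cos\beta}\le Q_{\max}(\omega)=\frac{2\omega}{1/b-b}. \tag{M7}$$

Equality holds when $\beta+\theta=2\pi$, where $\theta=\pi/2-2\arctan b$. Moreover,

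$$Q_{\max}^{-2}=\frac{S-1}{4\omega^2}\Big(1-\frac1S\Big)=\frac{S+1/S-2}{4\omega^2}.$$

Both factors in the middle expression increase with $\omega$, by the Taylor series of $S$. So $Q_{\max}$ decreases.

Upper bounds on $h$ below use its first two terms, with the remainder at most $(\zeta(3)-9/8)\,\omega^3/3$. The lower bound uses its first six terms.

Suppose $C\le1/6$, so that $\sigma\ge\ln36$. At $\omega_1=4.52/\pi$ we have $10.15<S<10.16$. Thus $S+1/S-2<8.26$, while $4\omega_1^2>8.28$. So $Q_{\max}>1$ on $(0,\omega_1]$.

At the same point $(\sigma+\gamma)\omega_1>5.98$, $h<0.65$ and $\theta>0.96$, which gives $\beta+\theta>6.29>2\pi$. Since $\beta+\theta\to0$ as $\omega\to0$, some $\omega<\omega_1$ has $\beta+\theta=2\pi$. There $Q=Q_{\max}>1$.

Suppose instead that $1/5\le C\le1$, so that $0\le\sigma\le\ln25$. At $\omega=1.45$ we have $S>10.44$ and $4\omega^2=8.41$. Hence $Q\le Q_{\max}<1$ for all $\omega\ge1.45$.

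For smaller $\omega$ we use $0.64<h(1.45)<0.66$. The function $\beta$ is concave, vanishes at 0 and is positive at 1.45, so $\beta\ge0$ on this interval. It is largest when $\sigma=\ln25$, and then it increases with $\omega$, because $h'\le\zeta(3)\omega^2<2.6$. Therefore $0\le\beta<4.865$.

If $\beta\le\pi$, then $Q\le0$. Otherwise $2\cos\beta<0.31$, and by (M7) it suffices to show that $b+1/b>2\omega+0.31$. Put $y=\omega^2$. The Taylor series of $S$ and the inequality $y^3\ge3y-2$ give

$$(b+1/b)^2>S+2\ge3+1.644y+0.811y^2+0.19y^3\ge2.62+2.214y+0.811y^2 .$$

Since $2\omega\le1+y$, we also have $(2\omega+0.31)^2\le4.62y+0.72$. The difference of the two bounds is $0.811y^2-2.406y+1.90$. Its discriminant is negative, so it is positive. Thus $Q<1$ for every $\omega>0$.

*Gaussian errors: high precision*

Take $\ell$ large. On the zone $j\ell\le x<(j+1)\ell$, for each integer $j$, put $\Delta^2=e^{-(j+1)\ell}/\ln\ell$. The number of pixels per unit of $x$ is $e^{-x}/\Delta^2$, whose mean is

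$$\rho=\frac{(e^\ell-1)\ln\ell}{\ell}.$$

The zone index of the target has independent increments distributed as $1+\lfloor(G+\ln\ln\ell)/\ell\rfloor$. Keeping only the negative part of the floor, we obtain

$$v\ge\ell-\ell\sum_{m\ge0}P\big(G<-\ln\ln\ell-m\ell\big)=\ell-\ell\sum_{m\ge0}\ell^{-e^{m\ell}}=\ell-1-o(1).$$

Since $\ell=\ln\rho+\ln\ln\rho-\ln\ln\ln\rho+o(1)$, Eq. (10) follows. This completes the proof of Theorem 2.

*Comparison for human parameters*

Following Koulakov (2010), we take $r=1^\circ$, $R=90^\circ$ and $C=0.2$, so that $A=8100$. Errors are uniform in discs. The first row comes from Eq. (M6), and the others from Eqs. (4) and (5) with $k=2$.

| Retina | Pixels $N$ | Mean saccades $n$ |
|---|---|---|
| Inverse-square law | 168.5 | 2.45 |
| Staircase with the same $N$ ($q=85.2$) | 168.5 | 2.08 |
| Staircase with the same $n$ ($q=64.8$) | 128.5 | 2.45 |
| Two zones meeting at $9.5^\circ$ ($q=90$) | 178 | 1.98 |
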